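\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A Simpler Hardness Proof for\\ Minimum-Subsidy Envy-Free House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When each of $n$ agents is given one of $m$ houses, envy among the agents can be offset by subsidies.
Choo, Ling, Suksompong, Teh, and Zhang proved that it is NP-hard to find an envy-free outcome with the least total subsidy.
We give a simpler proof, using only the utility values $0$, $1$, and $2$.
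The houses are the vertices and edges of a graph, and the houses left vacant identify a clique.
The same reduction shows that the problem is W[1]-hard with respect to $m-n$.
\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents must be given her own house out of $m\ge n$ available ones, and the remaining houses stay vacant.
One would like the result to be \emph{envy-free}, meaning that nobody would rather have what someone else received.
\citet{gan2019envy} showed how to test in polynomial time whether this is possible.
When it is not, money can make up the difference.
For example, if two houses are occupied and everybody values the first at one unit more than the second, then the occupant of the second needs a \emph{subsidy} of at least one unit, whoever she is.

\citet[Theorem~3.1]{choo2024envy} proved that minimizing the total subsidy is NP-hard.
Later, \citet[Theorem~3.5]{dai2026complexity} gave a second proof, which applies even to binary utilities.

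This note gives a simpler proof of the theorem of Choo et al., in which the example above is the only source of lower bounds on the subsidy.
The houses are the vertices and edges of a graph, and exactly $k$ of them stay vacant.
All agents agree that an edge is worse than either of its endpoints, so every occupied edge with an occupied endpoint must be subsidized.
For $k\ge4$, the most that can be saved by $k$ vacancies is $\binom{k}{2}$, and only a clique saves that much.
The proof relies on nothing but the NP-hardness of \textsc{Clique}.
It uses three utility values, so it does not recover the binary strengthening of Dai et al.

We next explain what is removed from the two earlier proofs, and which ideas are shared with previous work.
\begin{itemize}
\item \citet{choo2024envy} reduce from \textsc{Vertex Cover}, with three classes of agents, three classes of houses, and multiplicities $|V|$, $|V|^2$, and $|V|^4$ balanced against a utility gap of $|V|^{-3}$.
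\citet{dai2026complexity} reduce from \textsc{Minimum $k$-Union}, with two classes of agents and three classes of houses.\footnote{Our comparison is with the construction and proof outline in their Section~3.2. They defer the details to an appendix, which we have not consulted.}
Both constructions contain an auxiliary block of identical houses, one of which must be allocated by the pigeonhole principle.
Choo et al.\ use this fact to locate each class of agents in turn.
Dai et al.\ use it to force subsidies on one class of agents, argue that it is optimal to put the other class in designated houses, and then follow the subsidies as they spread to that class.
Our construction has no auxiliary block and no copies of houses.
Our lower bound needs no pigeonhole step, no argument about which agent occupies which house, and no spreading of subsidies.

\item The construction closest to ours is that of Dai et al.
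Like their element agents, our edge agents have private houses and are also interested in houses that a group of identical agents will occupy.
Paying an agent to accept a fallback house once a better one is occupied is already part of the reduction of Choo et al.
Related ideas also appear in work on minimizing envy without money.
\citet[Theorem~3.5]{kamiyama2021complexity} encode a cardinality constraint through the number of houses, and \citet[Theorem~4]{dhar2025minimizing}, building on \citet{madathil2024cost}, reduce from \textsc{Clique} using edge agents who want the houses of their endpoints.
What we add is a choice of utilities under which the relevant comparisons are unanimous, so that the subsidy can be bounded from the set of vacant houses alone.
\end{itemize}

\section{Preliminaries}

We use the model of \citet{choo2024envy}.
An instance has a set $N$ of $n$ agents, a set $H$ of $m\ge n$ houses, and a utility $u_i(h)\ge0$ for each $i\in N$ and $h\in H$.
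An \emph{outcome} $(\mathbf{a},\mathbf{s})$ gives each agent $i$ a \emph{bundle} consisting of a house $a_i$ and a real subsidy $s_i\ge0$, with no house given to two agents.
The houses $a_i$ are \emph{occupied}, and the other $m-n$ houses are \emph{vacant}.

\begin{definition}
We call $(\mathbf{a},\mathbf{s})$ \emph{envy-free} when
\[
u_i(a_i)+s_i\ \ge\ u_i(a_{i'})+s_{i'}\qquad\text{for all } i,i'\in N.
\]
A \emph{minimum-subsidy envy-free outcome} minimizes the total subsidy $\sum_{i\in N}s_i$ over all envy-free outcomes.
\end{definition}

\section{NP-Hardness}

We now prove the theorem of Choo et al., with a restriction on the utilities that comes at no extra cost.

\begin{theorem}\label{thm:hardness}
It is \emph{NP}-hard to compute a minimum-subsidy envy-free outcome, even when all utilities lie in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
The NP-hard problem \textsc{Clique} asks whether a simple graph $G=(V,E)$ has $k$ pairwise adjacent vertices \citep{karp1972reducibility}.
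We may assume that $4\le k<|V|$, as the other cases are solvable in polynomial time.

Let the set of houses be $V\cup E$, and create the following agents (see Table~\ref{tab:reduction}).
\begin{itemize}
\item \textbf{Plain Agents}: There are $|V|-k$ agents who value every vertex at $1$ and every edge at $0$.
\item \textbf{Edge Agents}: Each edge $e=\{x,y\}$ has one agent.
Her utilities are those of a plain agent, increased by $1$ on the three houses $e$, $x$, and $y$.
\end{itemize}
This takes polynomial time.
Every outcome leaves exactly $k$ houses vacant, and
\begin{equation}\label{eq:unanimous}
u_i(x)\ \ge\ u_i(e)+1\qquad\text{for every agent $i$, every edge $e$, and each endpoint $x$ of $e$.}
\end{equation}
It suffices to show that $G$ has a clique of size $k$ if and only if some envy-free outcome has total subsidy at most $|E|-\binom{k}{2}$.

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
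\toprule
 & Vertex $v$ & Edge $f$\\
\midrule
Plain agent & $1$ & $0$\\
Agent of edge $e$ & $2$ if $v\in e$, otherwise $1$ & $1$ if $f=e$, otherwise $0$\\
\bottomrule
\end{tabular}
\caption{The utilities in the proof of Theorem~\ref{thm:hardness}.}
\label{tab:reduction}
\end{table}

\medskip

($\Rightarrow$)
Let $K$ be a clique of size $k$.
Give the vertices outside $K$ to the plain agents, and give each edge to its own agent.
Pay $1$ to each of the $|E|-\binom{k}{2}$ edge agents whose edge is not contained in $K$, and nothing to anyone else.

Every agent values her own bundle at $1$ or more.
She values any other bundle at $1$ or less, unless she is an edge agent and its house is an endpoint of her edge.
In that case the bundle is worth $2$ to her.
But then her edge is not contained in $K$, so she is paid, and her own bundle is also worth $2$.
Thus the outcome is envy-free.

\medskip

($\Leftarrow$)
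Take an envy-free outcome with total subsidy at most $|E|-\binom{k}{2}$.
Let $K$ be the set of vacant vertices, let $j=|K|\le k$, and let $t$ be the number of edges contained in $K$.
Apart from these $t$ edges and the $k-j$ vacant edges, every edge is occupied and has an occupied endpoint.
By \eqref{eq:unanimous} and envy-freeness, the occupant of each such edge is paid at least $1$.
Hence $|E|-t-(k-j)\le|E|-\binom{k}{2}$, and so
\[
\frac{k(k-3)}{2}\ =\ \binom{k}{2}-k\ \le\ t-j\ \le\ \binom{j}{2}-j\ =\ \frac{j(j-3)}{2}\ \le\ \frac{j(k-3)}{2}.
\]
Since $k>3$, this forces $j=k$ and $t=\binom{k}{2}$.
That is, $K$ is a clique of size $k$.
\end{proof}

Choo et al.\ note that hardness persists when all agents have the same total utility for the houses, because adding a constant to all utilities of one agent does not change which outcomes are envy-free.
Their observation applies here too: after adding $3/m$ to every utility of every plain agent, each agent's utilities sum to $|V|+3$.

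\section{Similar Number of Agents and Houses}

Let $c=m-n$.
\citet[Theorem~4.1]{choo2024envy} solve the problem in polynomial time for each fixed $c$ by trying all $\binom{m}{c}$ sets of occupied houses.
Since our reduction has $c=k$, it also limits how far this running time can be improved.
We use two standard facts about \textsc{Clique}.
It is W[1]-hard with respect to $k$ \citep{downey1995fixed}.
Moreover, under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(k)\cdot|V|^{o(k)}$ for any computable function $f$ \citep{chen2006strong}.

\begin{corollary}
Even for utilities in $\{0,1,2\}$, computing a minimum-subsidy envy-free outcome is \emph{W[1]}-hard with respect to $c=m-n$.
Under \emph{ETH}, it cannot be done in time $f(c)\cdot m^{o(c)}$ for any computable function $f$.
\end{corollary}

\begin{proof}
The reduction in Theorem~\ref{thm:hardness} runs in polynomial time and produces an instance with $c=k$ and $m=|V|+|E|\le|V|^2$.
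Both facts about \textsc{Clique} therefore carry over.
\end{proof}

\section{Conclusion}

We have derived the hardness of minimizing subsidies from a single comparison on which all agents agree: an edge is worse than its endpoints.
Our reduction gives each edge agent a different utility function, so it says nothing about instances with a fixed number of agent types.
\citet{dai2026complexity} give polynomial-time algorithms for two types with general utilities, and for any fixed number of types with binary utilities.
It would be interesting to know whether every fixed number of types is tractable with general utilities as well.

\end{document}
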